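# Heterogeneous-Agent Reinforcement Learning on Compact Spaces: Non-Convergence and a Capacity Law

Claude

*Autonomous unpublished manuscript*

## Abstract

*Heterogeneous-Agent Mirror Learning* (HAML) is a template for cooperative multi-agent reinforcement learning. Its convergence to Nash equilibrium was argued for finite games and asserted for compact state and action spaces. We show that the extension is false, and we determine what can replace it. In one compact two-agent game, every HAML algorithm earns almost nothing, although every Nash equilibrium is optimal. For a class that contains exact HADDPG, HAA2C and HATRPO, the Nash gap can stay almost maximal at every iteration, under every sequence of update orders. We then regard noisy dynamics as a channel from actions to next states. Convergence is restored in all games exactly when the channel is uniformly integrable, and the worst-case number of iterations is $\varepsilon^{-p_*+o(1)}$, where
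$$p_*=\inf\{p>1:\ C_{p/(p-1)}<p\log(1/\gamma)\}$$
and $C_q$ is the Rényi capacity of order $q$. This law holds at every discount factor $\gamma$ for HADDPG and HAA2C, and at all sufficiently large discount factors for HATRPO.

## 1. Introduction

In cooperative multi-agent reinforcement learning (MARL), agents with separate policies maximise a common return. Zhong et al. (2024) coordinate their learning through a *sequential update scheme*. The joint policy is evaluated, and the agents then improve against this evaluation one by one, in random order. Their Fundamental Theorem states that every algorithm in the resulting HAML family improves monotonically, that its values and returns converge to those of a Nash equilibrium (NE), and that its limit points are NE.

The theorem is argued for finite games, and Section 2.1 of that paper states that the results extend to compact spaces. The extension matters, because HADDPG and HATD3 are designed for continuous actions. It also looks harmless: with one agent, policy iteration contracts at rate $\gamma$ however large the spaces are.

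In this work, we show that a second agent invalidates the extension. A coordination problem can amplify a small change in value into a large one, so changes can travel through the state space forever without being damped by the discount. We use this to build a game in which one agent can, at every iteration, raise the return from almost $0$ to almost $1$. Its teammate always removes the opportunity before the critic reveals it.

We then ask how much noise prevents this behaviour. To profit from ever new opportunities, a deviating agent must steer the game to ever new states, which is a communication problem. We prove that a code with $N$ messages for the channel from actions to states yields $N$ iterations away from equilibrium, and we prove matching upper bounds. This gives an exact condition for convergence and the exact exponent of its rate. To our knowledge, neither was known for any sequential update algorithm.

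## 2. Preliminaries

In this section, we fix the problem, describe the algorithms that our results cover, and introduce the noise model.

### 2.1 Problem Formulation and Notations

**Definition 1.** A *cooperative Markov game* has $n$ agents, Borel state and action spaces, a common reward $r\ge0$, a transition kernel $P$, a discount $\gamma\in(0,1)$ and an initial distribution $d$. It is *compact* if its spaces are compact metric spaces, $r$ is continuous and $P$ is weakly continuous.

Policies are stationary and measurable, and agents randomise independently. Rewards are scaled so that all value functions $V_\pi$ and $Q_\pi$ lie in $[0,1]$. An episode ends by entering an absorbing state $\bot$ with reward zero. On countable state spaces, $d$ is positive at every state. We write $J(\pi)=\mathbb E_{s\sim d}V_\pi(s)$, and $\rho_\pi$ for the normalised discounted state distribution. The *Nash gap* is
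$$\operatorname{Gap}(\pi)=\max_i\ \sup_{\hat\pi^i}\ J(\hat\pi^i,\pi^{-i})-J(\pi),$$
and $\pi$ is a NE if its gap is zero.

### 2.2 Sequential Updates

A *run* is a sequence of joint policies $\pi_0,\pi_1,\dots$, with value functions $V_k$ and $Q_k$. In round $k$, the agents pass from $\pi_k$ to $\pi_{k+1}$ in some order $i_{1:n}$. Let $q_{k,m}(s,a)$ be the mean of $Q_k(s,\cdot)$ when agent $i_m$ plays $a$, earlier agents follow $\pi_{k+1}$, and later agents follow $\pi_k$. The *improvement* and the *available gain* of this agent are
$$I_{k,m}(s)=\mathbb E_{\pi^{i_m}_{k+1}}q_{k,m}(s,\cdot)-\mathbb E_{\pi^{i_m}_{k}}q_{k,m}(s,\cdot),\qquad g_{k,m}(s)=\sup_a q_{k,m}(s,a)-\mathbb E_{\pi^{i_m}_{k}}q_{k,m}(s,\cdot).$$

A HAML agent maximises, over a neighbourhood of its policy, a positively weighted average over states of the improvement minus a drift. The drift is non-negative and vanishes where the policy is unchanged. All updates in this paper are exact. We use only the following two properties.

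**Definition 2.** A run is *improving* if $I_{k,m}\ge0$ throughout. For $\eta\in(0,1]$ and $\ell\ge1$, an improving run is *$(\eta,\ell)$-responsive* if, for all $k,m,s$,
$$\eta\, g_{k,m}(s)\le I_{k,m}(s)^{1/\ell}+\bar I_{k,m},\qquad\text{where }\ \bar I_{k,m}=\mathbb E_{s'\sim\rho_{\pi_k}}I_{k,m}(s').$$

**Proposition 3.** *On a countable state space, every HAML run is improving. Moreover:*

1. *HADDPG, HATD3 and HAA2C, in their HAML form with no drift and no constraint, are $(1,1)$-responsive.*
2. *HATRPO, with the constraint $\mathbb E_{\rho_{\pi_k}}\mathrm{KL}(\pi^i_k\|\pi^i)\le\tau$, is $(1-e^{-\tau},1)$-responsive.*
3. *An unconstrained update over stochastic policies, whose drift is at most $L\ge\frac12$ times the squared total variation distance, is $(1/(2\sqrt L),2)$-responsive.*

For proof see Appendix A. We have $V_{k+1}-V_k=\sum_m I_{k,m}+\gamma P_{\pi_{k+1}}(V_{k+1}-V_k)$, so every improving run satisfies
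$$V_{k+1}-V_k\ \ge\ \sum_m I_{k,m}\ \ge\ 0.\tag{1}$$

Our negative results hold for all update orders and all ways of breaking ties. Our positive results concern *randomly ordered* runs, in which the orders are independent and uniform, and $\pi_k$ is a function of the earlier orders.

### 2.3 Dealing With Noise

**Definition 4.** A *channel* $\mu=(\mu_w)$ is a family of probability measures on an output space, indexed by inputs $w$. A game is *driven by $\mu$* if each state $s$ has a Markov kernel $G_s$ from outputs to states with the following property. For every joint action $\boldsymbol a$, some finite mixture $\bar\mu$ of the $\mu_w$ satisfies
$$P(B\mid s,\boldsymbol a)\le\int G_s(B\mid z)\,\bar\mu(dz)\qquad\text{for all measurable }B\not\ni\bot .$$

The main example is $s'=F(s,z)$, where $z$ is a noisy copy of the joint action. Rewards and termination may depend on the action arbitrarily. Every game with finitely many states, or finitely many joint actions, is driven by a finite noiseless channel.

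For $p>1$, let $q=p/(p-1)$. The equality of Rényi capacity and Rényi radius (Nakiboğlu, 2019, Theorem 1) states that, for every channel,
$$\kappa_p:=\sup_\lambda\int\Big(\sum_w\lambda_w f_w^{\,q}\Big)^{1/q}=\inf_\nu\ \sup_w\Big\|\frac{d\mu_w}{d\nu}\Big\|_{L^q(\nu)}.\tag{2}$$
Here $\lambda$ ranges over finitely supported input distributions, and the $f_w$ are densities with respect to any measure dominating the $\mu_w$ in the support of $\lambda$. On the right, $\nu$ ranges over probability measures, and the norm is infinite if the density does not exist.

The Rényi capacity is $C_q=p\log\kappa_p$. It is non-decreasing in $q$ and at least the Shannon capacity $C_1$. We define
$$p_*=\inf\{p>1:\ C_{p/(p-1)}<p\log(1/\gamma)\}\in[1,\infty].$$
By monotonicity of $C_q$, we have $\gamma\kappa_p<1$ for $p>p_*$, and $\gamma\kappa_p>1$ for $1<p<p_*$.

## 3. Our Results

We present the counterexamples in Sections 3.1 and 3.2, the condition for convergence in Section 3.3, and the rate in Section 3.4.

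In all our examples there are two agents. Each chooses a *switch* in $[0,1]$, and agent 1 also sets a *dial*. An initial policy is *plain* if, at every state, each switch is either uniformly distributed or surely at most $1/2$. This includes the uniform policy and the deterministic policy at the centre of the action space.

### 3.1 The Fundamental Theorem Fails on Compact Spaces

**Theorem 5.** *For all $\gamma\in(0,1)$ and $\varepsilon\in(0,\frac12)$, there is a compact game with countably many states and action spaces $[0,1]^2$ and $[0,1]$ such that:*

1. *A NE exists, and every NE is optimal and has return at least $1-\varepsilon$.*
2. *Every improving run from a plain policy has $J(\pi_k)\le\varepsilon$ for all $k$. The same bound holds at each of its limit points under statewise weak convergence.*

For proof see Appendix B. Thus, of the four conclusions of the Fundamental Theorem, only monotonic improvement survives. A single game serves for all HAML algorithms, including HAPPO.

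### 3.2 The Nash Gap Can Stay Almost Maximal

Theorem 5 leaves open whether the iterates become approximate equilibria. They need not.

**Theorem 6.** *Fix $\eta,\ell$ and $\varepsilon>0$. For all $\gamma$ sufficiently close to $1$, there is a compact game with countably many states and action spaces $[0,1]^2$ and $[0,1]$ in which every $(\eta,\ell)$-responsive run from a plain policy satisfies*
$$J(\pi_k)\le\varepsilon\qquad\text{and}\qquad\sup_{\hat\pi^1}J(\hat\pi^1,\pi_k^2)\ge1-\varepsilon\qquad\text{for all }k\ge0 .$$
*If $\eta=\ell=1$, the same holds for every $\gamma\in(0,1)$, with $\gamma^9-\varepsilon$ in place of $1-\varepsilon$.*

For proof see Appendix C. The game contains a chain of coordination problems, called *relays*. When one relay reaches a high value, the low equilibrium of the next relay disappears, and so the relays rise one after another.

Agent 1 can reach relay $j$ through a *door* followed by a *corridor*. News of the relay's value travels back along the corridor by at most one state per round. Meanwhile relay $j+1$ rises, and this offers agent 2 a small payment for closing the door. Agent 2 always wins this race. In every round some door is open and leads to a valuable relay, but agent 1 never learns to use it.

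### 3.3 Which Noise Restores Convergence

Call a channel *uniformly integrable* if, for every $c>0$, there is a finite measure $\nu$ with $\mu_w(B)\le\nu(B)+c$ for all $w$ and $B$. Below, $\gamma_0=\gamma_0(\eta,\ell)<1$ is an explicit constant, given in Appendix D, that does not depend on the channel. It satisfies $\gamma_0(1,1)=0$.

**Theorem 7.** *Let $\mu$ be a channel.*

1. *If $\mu$ is uniformly integrable, then in every game driven by $\mu$, every randomly ordered responsive run has $\operatorname{Gap}(\pi_k)\to0$ almost surely.*
2. *Otherwise, for every $\gamma>\gamma_0$, there are $c>0$ and a two-agent game driven by $\mu$, with countably many states, in which every $(\eta,\ell)$-responsive run from a plain policy has $\operatorname{Gap}(\pi_k)\ge c$ for all $k$.*

In particular, Theorem 6 needs both infinitely many states and infinitely many actions.

Gaussian noise on a bounded action set is uniformly integrable. The clipped Gaussian noise of TD3 (Fujimoto et al., 2018) is not, because clipping creates atoms that move with the action. Executing actions with clipped noise therefore does not, by itself, guarantee convergence in the sense of Theorem 7.

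### 3.4 The Capacity Law

**Theorem 8.** *Let $\mu$ be a channel.*

1. *Let $p>p_*$ and $p\ge\ell$. In every game driven by $\mu$, every randomly ordered $(\eta,\ell)$-responsive run satisfies*
$$\mathbb E\sum_{k=0}^\infty\operatorname{Gap}(\pi_k)^p\le n^2\left(\frac{2}{\eta(1-\gamma\kappa_p)^2}\right)^p .$$
2. *Let $\gamma>\gamma_0$, and let $p=1$ or $1<p<p_*$. There is $c>0$ such that, for all small $\varepsilon$, some finite-state two-agent game driven by $\mu$ has the following property. Every $(\eta,\ell)$-responsive run from a plain policy has $\operatorname{Gap}(\pi_k)>\varepsilon$ for all $k<c\,\varepsilon^{-p}$.*

The lower bounds of Theorems 7 and 8 are proved in Appendix D, and the upper bounds in Appendix E.

Fix $n\ge2$ and a randomly ordered $(\eta,\ell)$-responsive algorithm. Let $T(\varepsilon)$ be the supremum, over initial policies and countable-state games driven by $\mu$, of the expected first round with gap at most $\varepsilon$. Part 1 bounds the expected number of rounds with a larger gap by $O(\varepsilon^{-p})$, which gives the following.

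**Corollary 9.** *If $\gamma>\gamma_0$ and $p_*\ge\ell$, then*
$$\lim_{\varepsilon\to0}\frac{\log T(\varepsilon)}{\log(1/\varepsilon)}=p_* .$$
*For exact HADDPG and HAA2C, this holds for every channel and every $\gamma\in(0,1)$.*

Within this range, the choice of drift and neighbourhood has no effect on the exponent. We always have $p_*\ge C_1/\log(1/\gamma)$, so the exponent grows at least linearly in the number of independent noisy action coordinates. If some $C_q$ with $q>1$ is finite, then the capacity is continuous at order $1$ (Nakiboğlu, 2019), and $(1-\gamma)p_*\to C_1$ as $\gamma\to1$. At $\gamma=0.99$, a Shannon capacity of one bit per step already forces $p_*>68$.

These bounds concern the update scheme. If agents instead take turns computing approximate best responses while their teammates stay fixed, then $O(n/\varepsilon)$ such computations find an $\varepsilon$-NE, because each accepted response raises $J$ by $\Omega(\varepsilon)$; see Song et al. (2022).

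## 4. Related Work

Agent-by-agent dynamic programming was studied by Bertsekas (2020). Kuba et al. (2022a) introduced HATRPO and HAPPO, and Zhong et al. (2024) placed them in a multi-agent version of mirror learning (Kuba et al., 2022b). Zhao et al. (2023) obtain rates for policies that condition on the actions of earlier agents. Le and Ta (2026) state an $O(K^{-1/2})$ rate for a clipped multiplicative variant. Both settings lie outside Definition 2.

The closest upper bound is that of Ding et al. (2022), for simultaneous updates with finite action sets. Their iteration complexity is linear in a minimax distribution mismatch coefficient. This coefficient is already infinite on an infinite binary tree with $\gamma>1/2$, where Theorem 8 gives a polynomial rate.

Anagnostides et al. (2026a,b) prove slow convergence of follow-the-regularised-leader in potential games, and its non-convergence in constrained optimisation. Those algorithms carry accumulated history. Our bounds apply even when each agent responds fully to the current critic at every state.

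Several ingredients have earlier sources. Chains that delay the propagation of value appear in single-agent lower bounds (Li et al., 2023). The relays are related to the contagion argument of Rubinstein (1989). Forcing a continuation equilibrium through the existence of a best response is familiar from continuous games (Harris et al., 1995). The capacity of the channel from actions to states is known as empowerment (Klyubin et al., 2005). Our use of Hölder's inequality parallels the converse of Arimoto (1973). Lemma 14 is a form of the known tightness of that converse (Dueck and Körner, 1979), and we prove it only for completeness. The new elements are the race construction and the correspondence between codes and iterations.

## 5. Conclusion

We have shown that the equilibrium guarantees of HAML do not extend to compact games. For responsive algorithms, the channel from actions to states determines whether the Nash gap vanishes and how quickly.

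Our results concern exact updates and worst-case games. HAPPO is covered only by Theorem 5. For conservative algorithms, $\gamma_0$ can be very close to $1$, and we do not determine the exponent when $\gamma\le\gamma_0$ or $p_*<\ell$.

## Appendix A. Proof of Proposition 3

Fix one update and drop the indices $k,m$. If $I(s)<0$, restoring the old policy at $s$ strictly increases the objective. As in Appendix E of Zhong et al. (2024), neighbourhoods are understood to be closed under this operation. Hence $I\ge0$.

In case 1, we have $I=g$.

In case 3, the objective separates over states. Mixing the old policy with weight $t=g(s)/(2L)\le1$ on a nearly best action shows that $I(s)\ge tg(s)-Lt^2=g(s)^2/(4L)$.

In case 2, fix $s$, and put $\beta=\rho_{\pi_k}(s)>0$ and $t=1-e^{-\tau}$. Consider the following competing policy. At $s$, it mixes the old policy with weight $t$ on a nearly best action. Elsewhere, it equals $\beta\pi_k^i+(1-\beta)\pi_{k+1}^i$. Its divergence at $s$ is at most $-\log(1-t)=\tau$. By convexity, the other states contribute at most $(1-\beta)\tau$ to the average. The competitor is therefore feasible, and optimality gives
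$$\beta t\,g(s)+(1-\beta)\big(\bar I-\beta I(s)\big)\le\bar I .$$
Hence $t\,g(s)\le I(s)+\bar I$. ∎

## Appendix B. Relays and the Proof of Theorem 5

### B.1 Building Blocks

We use parameters
$$0<\alpha\le\gamma/20,\qquad\theta=1-3\alpha,\qquad0<\delta\le\min\{\eta\alpha^3/6,\ (1-\gamma)\alpha\},$$
with $\eta=1$ in this appendix. Fix an integer $M\ge1/\delta$.

At a *table state*, a switch value $a$ produces a bit that equals $1$ with probability $a^M$, independently for the two agents. The pair of bits selects an entry of a table. A numerical entry ends the episode with that payment. An entry $\lambda\cdot s'$ moves to $s'$ with probability $\lambda/\gamma$ and otherwise ends the episode with nothing, so its value is $\lambda V(s')$. The reward is the expected payment. An episode contains at most one payment, so all values lie in $[0,1]$.

At a given state, let $x$ and $y$ be the probabilities that the bits of agents 1 and 2 equal $1$. A plain policy has $x,y\le1/(M+1)\le\delta$.

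The *slope* $\Delta^i$ is the expected value of bit $1$ minus that of bit $0$ for agent $i$, under $V_k$ and the teammate's current policy. The improvement of agent 1 is $(x_{k+1}-x_k)\Delta^1$, and similarly for agent 2. Therefore, in an improving run, a bit probability cannot rise when its slope is negative and cannot fall when its slope is positive.

The relay $R_0$ pays $1$. For $j\ge1$, the relay $R_j$ has the following table.

| bits | $(0,0)$ | $(1,0)$ | $(0,1)$ | $(1,1)$ |
|---|---|---|---|---|
| $R_j$ | $\alpha\theta$ | $\alpha\cdot R_{j-1}$ | $0$ | $1$ |

We allow $j=\infty$, with $\infty\pm1=\infty$. Writing $v=V(R_{j-1})$, we have
$$\Delta^1=y+(1-y)\alpha(v-\theta),\qquad\Delta^2=x(1-\alpha v)-(1-x)\alpha\theta,\tag{3}$$
$$xy\le V(R_j)\le xy+\alpha.\tag{4}$$

Call a relay *dark* if its value is at most $1-4\alpha$, and *bright* if its value is at least $1-2\alpha$. Let $L_j\le\infty$ be the first $k$ at which $R_j$ is not dark. Thus $L_0=0$.

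**Lemma 10.** *In an improving run from a plain policy, for finite $j\ge1$ and all $k\le L_{j-1}$, the relay $R_j$ has $x_k,y_k\le\delta$ and $V_k(R_j)\le2\alpha$. Consequently $L_j\ge j$. The same bounds hold at $R_\infty$ for all $k$.*

*Proof.* Suppose that $x,y\le\delta$ and the predecessor is dark. Then (3) gives $\Delta^1\le\delta-(1-\delta)\alpha^2<0$ and $\Delta^2\le\delta-(1-\delta)\alpha\theta<0$. So the bounds $x,y\le\delta$ persist through either agent's update, and (4) bounds the value by $2\alpha$. For $R_\infty$, this value bound also keeps its predecessor dark. ∎

To obtain compact games, we place the index $j$ at the point $2^{-j}$, with $2^{-\infty}=0$. A dial value $w\in[0,1]$ selects a random index: $w=2^{-j}$ selects $j$, and between consecutive such points the probabilities are interpolated linearly. This selection is weakly continuous in $w$, and the tables are continuous at $j=\infty$.

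### B.2 Proof of Theorem 5

Take $\alpha\le\varepsilon/3$. The states are the relays, $\bot$, and a further state $s_0$. At $s_0$ the dial selects $j$. The game then moves to $R_j$ with probability $1-2^{-j-1}$, and otherwise ends with nothing. Let $d(R_\infty)=1-\alpha$.

By Lemma 10, we have $x_k,y_k\le\delta$ at $R_\infty$ for all $k$. These bounds pass to weak limits because $a\mapsto a^M$ is continuous. By (4), every policy that satisfies them has return at most $3\alpha$. This proves part 2.

Setting both switches to $1$ and the dial to $0$ gives value $1$ at all relays and $\gamma$ at $s_0$. This policy is optimal, and hence is a NE.

Now take any NE. Since $d$ is positive, (1) shows that no agent has a positive gain at any state. If $V(R_{j-1})=1$, then $\Delta^1>0$ at $R_j$, so $x=1$. Then $\Delta^2>0$, so $y=1$. By induction, $V(R_j)=1$ for every finite $j$.

Agent 1 has no gain at $s_0$, so $V(s_0)\ge\gamma(1-2^{-j-1})$ for every finite $j$. Hence $V(s_0)=\gamma$. This is possible only if the dial selects $\infty$ almost surely and $V(R_\infty)=1$. The NE is therefore optimal, with return at least $1-\alpha$. ∎

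## Appendix C. The Race and the Proof of Theorem 6

### C.1 The Construction

Let $W=1$ if $\eta=\ell=1$, and let $W=\lceil(2/(\eta\alpha^3))^\ell\rceil$ otherwise. Put $H=6W$.

Fix $N\le\infty$. If $N$ is finite, we use the relays $R_0,\dots,R_N$ and the indices $0\le j<N$. If $N=\infty$, we use all indices, including $\infty$. For each index $j$, we add a corridor $C_{j,1},\dots,C_{j,H}$, a door $D_j$ and an entrance $E_j$. We write $C_{j,0}=R_j$.

| bits | $(0,0)$ | $(1,0)$ | $(0,1)$ | $(1,1)$ |
|---|---|---|---|---|
| $C_{j,i}$ | $2\alpha$ | $\gamma\cdot C_{j,i-1}$ | $2\alpha$ | $\gamma\cdot C_{j,i-1}$ |
| $D_j$ | $3\alpha\theta$ | $(\gamma-3\alpha)\cdot C_{j,H}$ | $3\alpha\cdot R_{j+1}$ | $0$ |
| $E_j$ | $4\alpha$ | $\gamma\cdot D_j$ | $4\alpha$ | $\gamma\cdot D_j$ |

Finally, we add a *lobby of depth $h$*. This is a finite layered set of states without rewards, in which only the dial matters, and which leads from a state $s_0$ to an entrance in exactly $h$ steps. We set $d(s_0)=1-\delta$.

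### C.2 Analysis of the Race

Fix an $(\eta,\ell)$-responsive run from a plain policy. Call a round *calm* if $\bar I\le3\delta$ for both of its updates.

**Lemma 11.** *If an agent's slope at a table state is at least $\alpha^2$ in $W$ consecutive calm rounds, then its bit probability is afterwards at least $1-\alpha$.*

*Proof.* Call this probability $x$. It does not fall during these rounds. While $x<1-\alpha$, the gain $(1-x)\Delta$ is at least $\alpha^3$. Responsiveness then gives $I\ge(\eta\alpha^3-3\delta)^\ell\ge(\eta\alpha^3/2)^\ell$. Since $\Delta\le1$, the probability rises by at least this amount, and so $W$ rounds suffice.

If $\eta=\ell=1$, one update gives $(1-x_{k+1})\Delta=g-I\le3\delta\le\alpha^3$, and so $x_{k+1}\ge1-\alpha$. ∎

**Lemma 12.** *If all rounds $k<K$ are calm, then $x_k\le\delta$ at every door for all $k\le K$.*

*Proof.* All assertions below concern policies $\pi_k$ with $k\le K$.

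**Step 1 (the relays are fast).** By (3), $\Delta^1\ge y-\alpha$ and $\Delta^2\ge x-\alpha$ at every relay other than $R_0$. For $j\ge1$, (4) gives $x,y\ge3/4$ at $R_j$ at time $L_j$. From then on, both slopes stay above $\alpha^2$. By Lemma 11 and (4), $R_j$ is bright from time $L_j+W$. The relay $R_0$ is always bright.

If $R_{j-1}$ is bright from time $t$, then $\Delta^1\ge\alpha^2$ at $R_j$ from that time. Applying Lemma 11 to agent 1 and then to agent 2 shows that $R_j$ is bright from time $t+2W$.

Put $t_0=0$, $t_\infty=\infty$, and $t_j=L_{j-1}$ otherwise. We conclude that $R_{j+1}$ is bright from time $t_j+5W$.

**Step 2 (the corridor is slow).** We claim that $x_k\le\delta$ at $C_{j,i}$ for all $k\le t_j+i-1$.

A corridor state with $x\le\delta$ has value at most $2\alpha+\delta$. If the successor of a corridor state has value at most $2\alpha+\delta$, then the slope at that state is at most $\gamma(2\alpha+\delta)-2\alpha<0$. The case $i=1$ now follows from Lemma 10, or from the initial condition if $j=0$. Induction on $i$ proves the claim. In particular,
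$$V_k(C_{j,H})\le2\alpha+\delta\qquad\text{for }k<t_j+6W.\tag{5}$$

**Step 3 (the door closes first).** Write $u=V_k(C_{j,H})$ and $v=V_k(R_{j+1})$. By (1), $v\ge(1-\delta)^2\alpha\theta>0$. The slopes at $D_j$ are
$$\Delta^1=(1-y)\big((\gamma-3\alpha)u-3\alpha\theta\big)-3\alpha vy,\qquad\Delta^2=3\alpha(1-x)(v-\theta)-x(\gamma-3\alpha)u.\tag{6}$$

For $k<t_j+6W$, (5) gives $(\gamma-3\alpha)u<2\alpha<3\alpha\theta$, and so $\Delta^1<0$. Hence $x\le\delta$ up to time $t_j+6W$. If $t_j=\infty$, we are done.

Otherwise, from time $t_j+5W$ the relay $R_{j+1}$ is bright. As long as $x\le\delta$, this gives $\Delta^2\ge3\alpha^2(1-\delta)-\delta\ge\alpha^2$. By Lemma 11, $y\ge1-\alpha$ at time $t_j+6W$.

From then on, every update preserves the conditions $x\le\delta$ and $y\ge1-\alpha$. Indeed, they imply $\Delta^2>0$ and $\Delta^1\le\alpha-3\alpha(1-2\alpha)(1-\alpha)<0$. ∎

**Lemma 13.** *For every $k$, all entrances have values in $[4\alpha-\delta,\,4\alpha]$. For every $k<N$, there is $j\le k$ such that agent 1, by deviating from $\pi_k$, can raise the value of $E_j$ to at least $\gamma^{H+2}-8\alpha$ without changing the values of the other entrances.*

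*Proof.* We first show by induction that all rounds are calm. Suppose that the rounds before $K$ are calm. By Lemma 12, $V_k(D_j)\le3\alpha+\delta<4\alpha$ for all $k\le K$. The slope at each entrance is therefore negative in these rounds. Hence $x_K\le\delta$ there, and $V_K(E_j)\in[4\alpha-\delta,4\alpha]$.

It follows that improvements in round $K$ are at most $\delta$ at the entrances. The same holds in the lobby, because the action values at a lobby state differ by at most $\delta$. Under $\pi_K$, the probability of ever visiting a door, corridor or relay is at most $2\delta$. Thus $\bar I\le3\delta$, and round $K$ is calm. This also proves the first assertion.

Now fix $k<N$. Let $j+1$ be the least index with $L_{j+1}>k$. Lemma 10 gives $0\le j\le k$. By the choice of $j$ and (1), $V_k(R_j)>1-4\alpha$. The relay $R_{j+1}$ has been dark so far, so (6) gives $\Delta^2<0$ at $D_j$ in all earlier rounds. Hence $y_k\le\delta$ at $D_j$.

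Let agent 1 set its switch to $1$ at $E_j$, at $D_j$ and along corridor $j$. The relays and the other entrances keep their values. The value of $E_j$ becomes at least
$$\gamma(1-\delta)(\gamma-3\alpha)\gamma^H(1-4\alpha)\ \ge\ \gamma^{H+2}-8\alpha.\qquad∎$$

### C.3 Proof of Theorem 6

Take $N=\infty$. Let the lobby consist of $s_0$ alone, with the dial selecting an entrance as in Appendix B.1. The game is compact.

By Lemma 13, $J(\pi_k)\le4\alpha+\delta\le5\alpha$. By dialling the entrance given by that lemma and deviating there, agent 1 obtains at least
$$(1-\delta)\gamma(\gamma^{H+2}-8\alpha)\ \ge\ \gamma^{6W+3}-9\alpha .$$

Take $\alpha=\min\{1/40,\varepsilon/10\}$. Then $W$ does not depend on $\gamma$, and the first claim holds for every $\gamma\ge1/2$ with $\gamma^{6W+3}\ge1-\alpha$. If $\eta=\ell=1$, then $W=1$, and $\alpha=\min\{\gamma/20,\varepsilon/9\}$ gives the second claim. ∎

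Exact HADDPG is well defined in both compact games, for instance from any constant plain policy. Only the maximum over the dial needs checking. In the game of Theorem 5, Lemma 10 confines it to the indices $j\le k$. In the game of Theorem 6, $V_0$ is continuous, and all entrances have value exactly $4\alpha$ from time $1$ on.

## Appendix D. Lower Bounds in Theorems 7 and 8

### D.1 From Lobbies to Lower Bounds

If $\eta=\ell=1$, put $\gamma_0=0$ and $\alpha=\gamma^8/20$. Otherwise, put $\alpha=1/40$ and $\gamma_0=2^{-1/(6W+2)}$. In both cases, $\gamma>\gamma_0$ implies $\alpha\le\gamma/20$ and
$$c_0:=\gamma^{H+2}-12\alpha>0 .$$

Call a lobby of depth $h$ an *$(N,h,\sigma)$-lobby* if, for each integer $0\le j<N$, agent 1 has a policy that reaches $E_j$ from $s_0$ with probability at least $\sigma$. Given such a lobby, build the game of Appendix C with $\delta\le c_0\gamma^h\sigma/6$.

In round $k<N$, let agent 1 steer towards the entrance given by Lemma 13 and deviate there. That entrance is then worth at least $4\alpha+c_0$, and every other entrance at least $4\alpha-\delta$. Since $V_k(s_0)\le4\alpha\gamma^h$, the value of $s_0$ rises by at least $\gamma^h(\sigma c_0-\delta)$. As $d(s_0)=1-\delta$, we obtain
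$$\operatorname{Gap}(\pi_k)\ \ge\ c_0\gamma^h\sigma-3\delta\ \ge\ \tfrac12c_0\gamma^h\sigma\qquad\text{for all }k<N.\tag{7}$$

The table states satisfy Definition 4 for every channel, with $G_s$ independent of the output. Indeed, each has at most one successor other than $\bot$, except for the doors. At a door, we give the two successors the probabilities $1-3\alpha/\gamma$ and $3\alpha/\gamma$. It remains to build lobbies that are driven by $\mu$.

### D.2 Proof of Theorem 7, Part 2

We use the classical extraction of disjoint sets. There is $c>0$ such that, for every finite measure $\nu$, some $w$ and $A$ satisfy $\mu_w(A)>\nu(A)+c$. For $j=0,1,\dots$, choose $w_j$ and $A_j$ in this way for the measure $\nu=(2^{j+1}/c)\sum_{i<j}\mu_{w_i}$. Then $\mu_{w_j}(A_j)>c$, and $\mu_{w_i}(A_j)<c\,2^{-j-1}$ for $i<j$.

The sets $B_i=A_i\setminus\bigcup_{j>i}A_j$ are disjoint, and $\mu_{w_i}(B_i)\ge c/2$. Let the dial choose the channel input. Send outputs in $B_i$ to $E_i$, and all remaining outputs to $E_0$. This is an $(\infty,1,c/2)$-lobby, and (7) applies. ∎

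### D.3 Proof of Theorem 8, Part 2

For $p=1$, send $s_0$ to a uniformly random entrance. This is an $(N,1,1/N)$-lobby for every channel, and (7) gives the claim. For $1<p<p_*$, we have $\gamma\kappa_p>1$, and we use a code.

**Lemma 14.** *Suppose that $\gamma\kappa_p>1$. Then there are $N$ input words of some length $h$ and a decoder, which reads each output only through a fixed finite partition, such that each word is decoded correctly with probability at least $\sigma$, where $N(\gamma^h\sigma)^p\ge1$.*

*Proof.* By (2), some finitely supported $\lambda$ makes the integral there exceed $1/\gamma$. Take densities with respect to the sum of the finitely many measures involved, so that they lie in $[0,1]$. Partition the outputs into finitely many cells on which all these densities are nearly constant. For a fine enough partition, the resulting finite channel satisfies
$$S:=\sum_z\Big(\sum_w\lambda_w\,\mu(z\mid w)^q\Big)^{1/q}>1/\gamma .$$

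From now on, $w$ and $z$ denote words of length $h$, and $w$ has the distribution $\lambda^{\otimes h}$. Put $b(z,t)=\Pr_w[\mu(z\mid w)=t]$. By multiplicativity, and by subadditivity of the $q$-th root,
$$S^h=\sum_z\big(\mathbb E_w\,\mu(z\mid w)^q\big)^{1/q}\le\sum_z\sum_{t>0}t\,b(z,t)^{1/q}.$$

The likelihood $t$ is determined by the counts of letter pairs in $(w,z)$. The number $b(z,t)$ is determined by $t$ and the letter counts of $z$. So the pair $(t,b(z,t))$ takes at most $\Pi_h$ values in this sum, where $\Pi_h$ is polynomial in $h$. Hence there are $t,b>0$ and a set $Y$ of output words such that
$$b(z,t)=b\ \text{ for all }z\in Y,\qquad|Y|\,t\,b^{1/q}\ge S^h/\Pi_h .$$

Draw $K=\lceil1/b\rceil\le2/b$ independent input words. Each $z\in Y$ has likelihood exactly $t$ under at least one of them with probability at least $1-1/e>1/2$. Fix a draw for which this holds for at least half of $Y$, and decode each such $z$ to a corresponding word. The success probabilities $\sigma_1\ge\dots\ge\sigma_K$ then sum to at least $t|Y|/2$. With $A=\max_j j^{1/p}\sigma_j$, we get
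$$\tfrac12\,t|Y|\le A\sum_{j\le K}j^{-1/p}\le qAK^{1/q}\le2qA\,b^{-1/q}.$$

Thus $A\ge S^h/(4q\Pi_h)$, and $\gamma^hA\ge1$ for large $h$. Let $N$ be an index that attains the maximum $A$. Keep the best $N$ words, reassign the remaining outputs arbitrarily, and put $\sigma=\sigma_N$. ∎

Such a code gives an $(N,h,\sigma)$-lobby driven by $\mu$. The dial chooses the channel input, the state records the cells of the outputs so far, and the last step leads to the decoded entrance. Sending a fixed word is a stationary policy, because the state determines the position in the word.

Concatenating $m$ copies of the code gives an $(N^m,mh,\sigma^m)$-lobby. Put $\xi=\gamma^h\sigma<1$. For $\varepsilon<c_0\xi/2$, take the largest $m$ with $c_0\xi^m/2>\varepsilon$. By (7), the gap exceeds $\varepsilon$ during the first
$$N^m\ \ge\ \xi^{-mp}\ \ge\ \big(c_0\xi/(2\varepsilon)\big)^p$$
rounds. ∎

## Appendix E. Upper Bounds in Theorems 7 and 8

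### E.1 A Propagation Lemma

Every random function below with index $k$ depends only on finitely many update orders. It therefore has finitely many realisations, and Borel realisations are jointly measurable in the state and the orders. For a fixed finite $K$, write
$$\|u\|=\sup_s\Big(\mathbb E\sum_{k<K}u_k(s)^p\Big)^{1/p}.$$

**Lemma 15.** *In a game driven by $\mu$, let $u_k\ge0$ be uniformly bounded random Borel functions with $u_k(\bot)=0$. Suppose that, for some $f_k\ge0$,*
$$u_k(s)\le f_k(s)+\gamma\sup_{\boldsymbol a}\int u_k\,dP(\cdot\mid s,\boldsymbol a).\tag{8}$$

1. *If $\gamma\kappa_p<1$, then $\|u\|\le\|f\|/(1-\gamma\kappa_p)$.*
2. *If $\mu$ is uniformly integrable and $f_k(s)\to0$ almost surely for each $s$, then $u_k(s)\to0$ almost surely for each $s$.*

*Proof.* By Definition 4, the supremum in (8) is at most $X_k(s):=\sup_w\int G_su_k\,d\mu_w$.

For part 1, take $\kappa>\kappa_p$ with $\gamma\kappa<1$. By (2), there is a probability measure $\nu$ for which all the norms there are at most $\kappa$. Hölder's and Jensen's inequalities give
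$$X_k(s)^p\le\kappa^p\int G_s(u_k^p)\,d\nu .$$
The measure on the right depends neither on $k$ nor on the orders. Summing and taking expectations therefore gives $\|X\|\le\kappa\|u\|$. By Minkowski's inequality, $\|u\|\le\|f\|+\gamma\kappa\|u\|$. Since $\|u\|$ is finite, we may rearrange and let $\kappa\downarrow\kappa_p$.

For part 2, let $U$ be a uniform bound on the $u_k$, and put $b=\sup_s\operatorname{ess\,sup}\limsup_ku_k(s)$. Fix $s$ and $c>0$, and take $\nu$ from the definition of uniform integrability. Integrating over level sets gives
$$X_k(s)\le b+\int G_s\big[(u_k-b)^+\big]\,d\nu+cU .$$
By Fubini's theorem, almost surely $(u_k-b)^+\to0$ at $\nu G_s$-almost every state. The integral then tends to zero by dominated convergence. Letting $c\to0$ along a sequence, we obtain $\limsup_ku_k(s)\le\gamma b$ almost surely. Hence $b\le\gamma b$, and $b=0$. ∎

### E.2 Proofs of the Upper Bounds

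**Step 1 (value increments).** Put $f_k=V_{k+1}-V_k$. By (1), $f_k\ge I_{k,m}\ge0$, and $\sum_kf_k(s)\le1$ at every state. The functions $v_k=\sum_{t\ge0}\gamma^tP_{\pi_k}^tf_k$ satisfy (8) with source term $f_k$. Moreover,
$$\bar I_{k,m}\le\Gamma_k:=\mathbb E_{s\sim d}\,v_k(s).$$

**Step 2 (gains).** Let $g_k^i(s)$ be the gain available to agent $i$ if it moves first in round $k$. This quantity is determined before the order of round $k$ is drawn. With conditional probability $1/n$, agent $i$ does move first, and then
$$\eta\,g_k^i(s)\le f_k(s)^{1/\ell}+\Gamma_k .\tag{9}$$

**Step 3 (deviations).** Choose any deviations $\hat\pi_k^i$ that are determined by $\pi_k$, and put
$$u_k=\big(V_{\hat\pi^i_k,\pi_k^{-i}}-V_k\big)^+ .$$
Subtracting the Bellman equations shows that $u_k$ satisfies (8) with source term $g_k^i$. The deviation raises the return by at most $\mathbb E_{s\sim d}\,u_k(s)$.

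**Step 4 (Theorem 8, part 1).** Let $\Lambda=1/(1-\gamma\kappa_p)$. Since $p\ge\ell$, we have $\|f\|\le\|f^{1/\ell}\|\le1$. Lemma 15 and Jensen's inequality give $\|\Gamma\|\le\|v\|\le\Lambda$. By Step 2,
$$\|g^i\|\le n^{1/p}(1+\Lambda)/\eta\le2n^{1/p}\Lambda/\eta .$$
A second application of Lemma 15 gives $\|u\|^p\le n(2\Lambda^2/\eta)^p$. By Jensen's inequality, this also bounds $\mathbb E\sum_{k<K}(\mathbb E_{s\sim d}\,u_k(s))^p$. Let the deviations approach best responses, sum over the agents, and let $K\to\infty$.

**Step 5 (Theorem 7, part 1).** We have $f_k(s)\to0$ at every state. By Lemma 15, Fubini's theorem and dominated convergence, $\Gamma_k\to0$ almost surely.

Fix $s$, $i$ and $c>0$. On the event that $g_k^i(s)>c$ in infinitely many rounds, the conditional Borel–Cantelli lemma shows that agent $i$ almost surely moves first in infinitely many of them. This contradicts (9), so the event is null. Hence $g_k^i(s)\to0$ almost surely.

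Choose $\hat\pi_k^i$ within $2^{-k}$ of a best response. By Lemma 15, Fubini's theorem and dominated convergence, $\mathbb E_{s\sim d}\,u_k(s)\to0$ almost surely. This holds for each agent, and so $\operatorname{Gap}(\pi_k)\to0$ almost surely. ∎

## References

I. Anagnostides, I. Panageas, N. Patris, and T. Sandholm. (Doubly) exponential lower bounds for follow the regularized leader in potential games. arXiv:2601.23248, 2026a.

I. Anagnostides, I. Panageas, N. Patris, and T. Sandholm. Follow the regularized leader does not converge in constrained optimization. arXiv:2610.35004, 2026b.

S. Arimoto. On the converse to the coding theorem for discrete memoryless channels. *IEEE Transactions on Information Theory*, 19, 1973.

D. Bertsekas. Multiagent value iteration algorithms in dynamic programming and reinforcement learning. arXiv:2005.01627, 2020.

D. Ding, C.-Y. Wei, K. Zhang, and M. R. Jovanović. Independent policy gradient for large-scale Markov potential games: Sharper rates, function approximation, and game-agnostic convergence. *ICML*, 2022.

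G. Dueck and J. Körner. Reliability function of a discrete memoryless channel at rates above capacity. *IEEE Transactions on Information Theory*, 25, 1979.

S. Fujimoto, H. van Hoof, and D. Meger. Addressing function approximation error in actor-critic methods. *ICML*, 2018.

C. Harris, P. Reny, and A. Robson. The existence of subgame-perfect equilibrium in continuous games with almost perfect information: A case for public randomization. *Econometrica*, 63, 1995.

A. S. Klyubin, D. Polani, and C. L. Nehaniv. Empowerment: A universal agent-centric measure of control. *IEEE Congress on Evolutionary Computation*, 2005.

J. G. Kuba, R. Chen, M. Wen, Y. Wen, F. Sun, J. Wang, and Y. Yang. Trust region policy optimisation in multi-agent reinforcement learning. *ICLR*, 2022a.

J. G. Kuba, C. Schroeder de Witt, and J. Foerster. Mirror learning: A unifying framework of policy optimisation. *ICML*, 2022b.

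B. G. Le and V. C. Ta. Low variance trust region optimization with independent actors and sequential updates in cooperative multi-agent reinforcement learning. arXiv:2606.25526, 2026.

G. Li, Y. Wei, Y. Chi, and Y. Chen. Softmax policy gradient methods can take exponential time to converge. *Mathematical Programming*, 201, 2023.

B. Nakiboğlu. The Rényi capacity and center. *IEEE Transactions on Information Theory*, 65, 2019. arXiv:1608.02424.

A. Rubinstein. The electronic mail game: Strategic behavior under "almost common knowledge". *American Economic Review*, 79, 1989.

Z. Song, S. Mei, and Y. Bai. When can we learn general-sum Markov games with a large number of players sample-efficiently? *ICLR*, 2022.

Y. Zhao, Z. Yang, Z. Wang, and J. D. Lee. Local optimization achieves global optimality in multi-agent reinforcement learning. arXiv:2305.04819, 2023.

Y. Zhong, J. G. Kuba, X. Feng, S. Hu, J. Ji, and Y. Yang. Heterogeneous-agent reinforcement learning. *Journal of Machine Learning Research*, 25, 2024. arXiv:2304.09870.
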